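# When Is Kernel Learning a Gaussian Sequence Model? A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods are often analyzed in a Gaussian sequence model in place of an i.i.d. sample. We determine for which kernels this replacement is valid in Le Cam's sense, for density estimation and for binary classification. Let $d_m$ be the smallest uniform error with which the feature vectors of the kernel can be approximated by an $m$-dimensional subspace. We prove that the two models are asymptotically equivalent over balls of the reproducing kernel Hilbert space, for every input distribution, if and only if $d_m\sqrt{\log m}\to0$. No assumption is made on the eigenfunctions or on the geometry of the input space. The condition holds for all Hölder continuous kernels on bounded Euclidean sets. It therefore covers mixed smooth Sobolev spaces of any order $\alpha>1/2$ in every dimension. It fails for some continuous kernels on the circle, although their unit balls are Donsker classes.

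## 1 Introduction

In a Gaussian sequence model, each coefficient of the unknown function is observed with independent Gaussian noise. The model is a common stand-in for kernel methods and wide neural networks (Li et al., 2024). The strongest justification for using it is *asymptotic equivalence*: each kind of data can be converted into the other, without knowing the target, with vanishing error in total variation. Every statement about a bounded loss then transfers between the two models.

Equivalence was first proved on an interval, by Brown and Low (1996) for Gaussian regression and by Nussbaum (1996) for density estimation. Grama and Nussbaum (1998) treated generalized linear models, including binary responses. Brown et al. (2004) and Ray and Schmidt-Hieber (2018) sharpened the density result, and Brown and Zhang (1998) showed that it fails at Hölder smoothness $1/2$. For non-Gaussian observations, the proofs rely on couplings along a nested partition of the interval. Ray and Schmidt-Hieber point out that their multivariate extension needs different techniques.

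More is known when the noise is already Gaussian. Reiß (2008) treats multivariate Sobolev classes, Kroll (2025) the sphere, and Jirak et al. (2026) additive models. A general kernel, however, comes with neither a nested partition nor a well-behaved basis.

In this work, we characterize the kernels for which density estimation and classification are equivalent to the sequence model. To our knowledge, no such characterization has been published. Table 1 compares it with earlier results.

**Table 1.** Conditions for asymptotic equivalence. Here $s$ is the smoothness and $D$ the dimension.

| Reference | Model | Class | Inputs | Condition |
|---|---|---|---|---|
| **This work** | Density, classification | Ball of any bounded kernel | Arbitrary | $d_m\sqrt{\log m}\to0$, necessary and sufficient |
| Nussbaum (1996) | Density | Hölder on $[0,1]$ | Lebesgue | $s>1/2$ |
| Brown et al. (2004) | Density | Besov on $[0,1]$ | Lebesgue | Compactness at $s=1/2$ |
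| Grama and Nussbaum (1998) | Generalized linear | Hölder on $[0,1]$ | Grid | $s>1/2$ |
| Reiß (2008), Kroll (2025) | Gaussian regression | Sobolev | Uniform | $s>D/2$ |

Our contributions are:

- We bound the Le Cam distance between Poissonized sampling and the sequence model by $C\eta\log(1/\eta)$ on a kernel ball of radius $\eta$. The bound is uniform in the sample size and the input distribution.
- We deduce equivalence on balls of any radius when $d_m\sqrt{\log m}\to0$. This includes kernel logistic regression and kernel exponential families.
- We show that whenever the condition fails, equivalence fails for some input distribution.

Section 2 defines the models. Section 3 constructs the neighborhoods on which they are compared. Section 4 states the main theorems, Section 5 applies them, and Section 6 concludes. The main proofs are in the Appendix.

## 2 Preliminaries

**Notation.** The input space $\mathcal X$ is standard Borel, and $\mu$ is a fixed probability measure on it. We write $|\cdot|$ for the norm of a vector or tensor in a feature space. The constants $C,c>0$ may change from line to line.

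**Kernels and widths.** A *feature map* is a bounded measurable map $\phi$ from $\mathcal X$ to a separable Hilbert space $\mathcal H$. Its kernel is $K(x,x')=\langle\phi(x),\phi(x')\rangle$. The ball of radius $R$ in the reproducing kernel Hilbert space (RKHS) is $\{\langle a,\phi\rangle:|a|\le R\}$. Define
$$d_m(\phi)=\inf_{\dim U\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),U),\qquad m\ge0 .$$
These widths depend only on $K$, and they do not increase when a linear contraction is applied to $\phi$. The *width condition* is
$$d_m(\phi)\sqrt{\log m}\to0. \tag{W}$$
A class of functions is *tame* if it lies in a ball of a kernel satisfying (W). We call $\phi$ *normalized* if $d_m(\phi)\le(\log_2(m+2))^{-1/2}$ for all $m\ge0$. In particular, a normalized map has $|\phi|\le1$.

**Experiments.** An observation $(X,Y)$ has law $q(y,f(x))\,\mu(dx)$ in one of two models.

- *Density estimation:* $Y\equiv1$, $q(1,v)=v$ and $\Gamma(v)=2\sqrt v$, for $v>0$. Here $\int f\,d\mu=1$.
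- *Classification:* $q(1,v)=v$, $q(0,v)=1-v$ and $\Gamma(v)=2\arcsin\sqrt v$, for $0<v<1$.

Throughout, the functions in the class $\mathcal F$ take values in a fixed compact subinterval $J$ of the stated range. We write $\Gamma f$ for $\Gamma\circ f$.

The experiment $\mathcal E_n$ consists of $n$ independent observations. In $\mathcal P_n$ we observe a Poisson process with intensity $n\,q(y,f(x))\,\mu(dx)$. The sequence model $\mathcal G_n$ consists of
$$\langle\Gamma f,e_i\rangle_{L^2(\mu)}+n^{-1/2}\xi_i,\qquad i=1,2,\dots,$$
where $(e_i)$ is an orthonormal basis of $L^2(\mu)$ and the $\xi_i$ are independent standard Gaussians. The last two experiments make sense for all real $n>0$ and all measurable $J$-valued $f$.

**Le Cam distance.** For experiments $(P_f)$ and $(Q_f)$, consider $\inf_M\sup_{f\in\mathcal F}\mathrm{TV}(MP_f,Q_f)$, where $M$ ranges over Markov kernels. The distance $\Delta$ is the larger of this number and the one with $P$ and $Q$ exchanged. By sufficiency, $\mathcal P_n\otimes\mathcal P_{n'}$ is at distance zero from $\mathcal P_{n+n'}$, and likewise for $\mathcal G$.

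## 3 Dyadic Blocks and Local Neighborhoods

Fix a normalized $\phi$ and $n>0$. Put $\nu=n\mu$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. In this section and in Appendices B–D, constants depend at most on $J$.

Let $\Sigma=\int\phi\otimes\phi\,d\nu$. For $k\ge0$, let $H_k$ be its spectral subspace for $[4^k,4^{k+1})$. Only finitely many $H_k$ are nonzero, because $\Sigma$ has finite trace. Put $\phi_k=2^k\Sigma^{-1/2}P_{H_k}\phi$, so that $\int\phi_k\otimes\phi_k\,d\nu=4^kI$ on $H_k$.

We next shrink the few directions in which these features can be large. Choose nested subspaces $U_k\subset\mathcal H$ with $\dim U_k\le2^{k+1}$ and $\sup_x\operatorname{dist}(\phi(x),U_k)^2\le4/(k+1)$. Let $Q_k$ be the projection onto $\Sigma^{-1/2}P_{H_k}U_k$. With $\tau(k)=k-\lfloor\log_4(k+1)\rfloor$, define
$$z_j=(I-Q_j)\phi_j\ \oplus\bigoplus_{k:\tau(k)=j}2^{j-k}Q_k\phi_k .$$
Then $z=\bigoplus_jz_j$ is the image of $\phi$ under a contraction. It takes values in a finite-dimensional space $E=\bigoplus_jE_j$, and
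$$\Omega:=\int z\otimes z\,d\nu=\sum_j4^jP_{E_j},\qquad |z|\le1,\qquad \sum_{k\ge j}|z_k|^2\le\frac8{j+1}. \tag{1}$$
For the last bound, the terms $(I-Q_k)\phi_k$ with $k\ge j$ contribute at most $\operatorname{dist}(\phi,U_j)^2$. The other terms contribute at most $4/(j+1)$, since $4^{\tau(k)-k}\le4/(k+1)$.

The function spaces $W_k=\{\langle\vartheta,z_k\rangle:\vartheta\in E_k\}$ are orthogonal in $L^2(\nu)$. Put $V_j=\bigoplus_{k\ge j}W_k$ and $W_k^\circ=\{\langle\vartheta,Q_k\phi_k\rangle:\vartheta\in H_k\}\subset V_0$. For $u\in L^2(\nu)$, let $u_k$ and $u_k^\circ$ be its projections onto $W_k$ and $W_k^\circ$.

**Definition 1.** Let
$$M_j(v)=\sup\{\|vh\|:h\in V_j,\ \|h\|\le1\},\qquad \kappa_{l,j}=2^{-l}(l+1)^{-1/2}+2^{-\max(l,j)}.$$
The *localization seminorm* is
$$[u]=\max\Big\{\sup_k2^{-k/2}\|u_k^\circ\|,\ \ \sup_{l,j}M_j(u_l)/\kappa_{l,j}\Big\}.$$

The seminorm depends only on the projection of $u$ onto $V_0$. It is weak enough that Gaussian noise is bounded in it, and strong enough that the experiments are close on its balls.

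**Proposition 1.** If $\zeta$ is a standard Gaussian vector in $(V_0,\|\cdot\|)$, then $\mathbb P([\zeta]>b)\le e^{-cb^2}$ for all $b\ge C$.

**Proposition 2.** Let $0<\eta\le1/2$ and $1\le b\le1/\eta$, and let $g$ be $J$-valued. Suppose that for every $f\in\mathcal F$, the function $u=\Gamma f-\Gamma g$ satisfies $[u]\le b$ and equals $\langle a,\phi\rangle$ a.e. for some $|a|\le2\eta$. Then
$$\Delta(\mathcal P_n,\mathcal G_n)\le Cb\,\eta\sqrt{\log(1/\eta)}.$$

## 4 Le Cam Distance under the Width Condition

We first give a bound that holds at every sample size.

**Theorem 1.** Let $\phi$ be normalized and $0<\eta\le1/2$. Suppose that every $f\in\mathcal F$ satisfies $\Gamma f=\gamma_0+\langle a_f,\phi\rangle$ a.e., where $\gamma_0$ is a fixed function and $|a_f|\le\eta$. Then, with $C$ depending only on $J$,
$$\sup_{n>0}\Delta(\mathcal P_n,\mathcal G_n)\le C\eta\log(1/\eta).$$

A compactness argument removes the restriction on the radius.

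**Theorem 2.** If $\mathcal F$ is tame, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ in both models and for every $\mu$.

The width condition cannot be weakened for any kernel.

**Theorem 3.** Suppose that the RKHS of $K$ contains the constants and that (W) fails. In each model there are $\mu$, $J$ and a class $\mathcal F$ inside a ball of $K$ such that $\limsup_n\Delta(\mathcal E_n,\mathcal G_n)>0$.

Thus, for an RKHS containing the constants, **equivalence holds for all radii, all $J$ and all input distributions if and only if $d_m\sqrt{\log m}\to0$.**

**Remark 1.** Adding a constant to $K$ does not affect (W). Tame classes are also closed under analytic maps (Lemma A.4). Theorem 2 therefore covers $f=1/(1+e^{-h})$ and $f=e^h/\int e^h\,d\mu$, where $h$ ranges over a ball of a kernel satisfying (W).

## 5 Applications to Kernel Classes

### 5.1 Hölder kernels and mixed smoothness

Let $\mathcal X\subset\mathbb R^D$ be bounded, and suppose that for some $\beta>0$
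$$K(x,x)-2K(x,x')+K(x',x')\le C|x-x'|^{2\beta}.$$
The span of the features of an $m$-point net gives $d_m=O(m^{-\beta/D})$, so (W) holds. This covers the Gaussian, Laplace and Matérn kernels under any input distribution, including discrete and singular ones.

On the torus, the kernel $\sum_{k\in\mathbb Z^D}\lambda_k\cos(2\pi\langle k,x-x'\rangle)$ satisfies this inequality when $\beta\le1$ and $\sum_k\lambda_k|k|^{2\beta}<\infty$. The mixed smooth Sobolev space $H^\alpha_{\rm mix}$ has $\lambda_k=\prod_i(1+|k_i|)^{-2\alpha}$. Since $|k|\le\prod_i(1+|k_i|)$, the sum converges for $\beta<\alpha-1/2$.

**Corollary 1.** On balls of $H^\alpha_{\rm mix}$ with $\alpha>1/2$, density estimation and classification are asymptotically equivalent to the sequence model, for every $D$ and every $\mu$.

### 5.2 Continuity is not enough

On the circle, let $K(x,x')=1+\sum_{j\ge1}\lambda_j\cos(2\pi j(x-x'))$ with summable $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. Then
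$$d_{2m+1}^2=\sum_{j>m}\lambda_j .$$
Truncating the series gives the upper bound. For the lower bound, the average of $\operatorname{dist}(\phi(x),U)^2$ over the circle is at least the sum of the covariance eigenvalues beyond the largest $\dim U$.

**Corollary 2.** Let $\lambda_j=1/(j\log^\gamma(j+2))$ with $\gamma>1$. Equivalence holds on all balls and for all $\mu$ if and only if $\gamma>2$.

For $1<\gamma\le2$, the kernel is continuous, and its unit ball is Donsker for every $\mu$ by the central limit theorem in Hilbert space. Neither property therefore justifies the sequence model.

## 6 Conclusions

A single condition on the kernel decides whether density estimation and classification reduce to the Gaussian sequence model for all input distributions. The result concerns a fixed, known $\mu$ and targets bounded away from the ends of their range. For one particular $\mu$, weaker conditions may suffice. We do not address whether the conversions can be computed efficiently.

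# Appendix

## A Auxiliary Lemmas

The total variation distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. Between two standard Gaussian shifts, it is at most the distance between their means. Lemmas A.1–A.3 are classical devices (Nussbaum, 1996; Le Cam and Yang, 2000).

For a random vector $Z$, let $\mathsf T(Z)$ be the experiment of its exponential tilts, with densities $L_\theta(Z)=e^{\langle\theta,Z\rangle}/\mathbb Ee^{\langle\theta,Z\rangle}$.

**Lemma A.1.** For any coupling of $Z$ and $Z'$,
$$\Delta(\mathsf T(Z),\mathsf T(Z'))\le\tfrac12\sup_\theta\mathbb E|L_\theta(Z)-L_\theta(Z')|.$$

*Proof.* Use the conditional law of $Z'$ given $Z$ as the Markov kernel. It sends the tilt of $Z$ to the law of $Z'$ under $L_\theta(Z)\,d\mathbb P$. The target is the law of $Z'$ under $L_\theta(Z')\,d\mathbb P$. The other direction is symmetric. ∎

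**Lemma A.2.** Suppose that $\Delta(\mathcal P_n,\mathcal G_n)\le\varepsilon$ on each of countably many sets $\mathcal F_i\subset\mathcal F$. Suppose that the two experiments have randomized selectors $\hat\imath$ for which $\sup_f\mathbb P_f(f\notin\mathcal F_{\hat\imath})$ is at most $\beta_1$ and $\beta_2$, respectively. Then $\Delta(\mathcal P_{2n},\mathcal G_{2n})\le2\varepsilon+\beta_1+\beta_2$ on $\mathcal F$.

*Proof.* Keep the first factor, compute $\hat\imath$ from it, and apply the Markov kernel for $\mathcal F_{\hat\imath}$ to the second factor. This works in both directions, so $\Delta(\mathcal P_n\otimes\mathcal P_n,\mathcal P_n\otimes\mathcal G_n)\le\varepsilon+\beta_1$. Now keep the Gaussian factor and convert the other one. ∎

**Lemma A.3.** Let $\mathcal F$ lie in a ball of any bounded kernel. Then $f$ can be estimated in $\mathcal E_n$ and in $\mathcal P_n$ with squared $L^2(\mu)$ risk $o(n^{-1/2})$, uniformly on $\mathcal F$. Moreover, $\Delta(\mathcal E_n,\mathcal P_n)\to0$. If $\Gamma\mathcal F$ lies in such a ball, the same risk is attainable for $\Gamma f$ in $\mathcal G_n$.

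*Proof.* The eigenvalues of the kernel on $L^2(\mu)$ are summable, so $m\lambda_m\to0$. Estimate the coefficients of the first $m$ eigenfunctions $e_j$ by $n^{-1}\sum_iY_ie_j(X_i)$, or read them off in $\mathcal G_n$. The risk is $O(m/n+\lambda_{m+1})$. This is $o(n^{-1/2})$ if $m/\sqrt n\to0$ slowly enough. Rounding to a countable dense subset of $\mathcal F$ preserves the rate and gives $\hat f\in\mathcal F$.

The experiment $\mathcal P_n$ is a sample of size $N\sim\mathrm{Poisson}(n)$. To pass between the sizes $n$ and $N$, discard surplus observations or generate the missing ones from $\hat f$. The total variation error is at most
$$C\,\mathbb E\big[|N-n|^{1/2}\|\hat f-f\|_{L^2(\mu)}\big].$$
This tends to zero by Cauchy–Schwarz, since $\mathbb E|N-n|\le\sqrt n$. ∎

**Lemma A.4.** Let $\mathcal F$ be tame.

(a) We can write $\mathcal F=\{\langle a,\phi\rangle:a\in A\}$, where $A$ is relatively compact and $\phi$ is normalized and satisfies (W).

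(b) If $G$ is real analytic near a compact interval containing the values of $\mathcal F$, then $G\circ\mathcal F$ is tame.

*Proof.* (a) Start from any $\phi$ satisfying (W). Put $U_{-1}=0$, and choose nested $U_r$ with $\dim U_r\le2\cdot2^{2^r}$ such that
$$\sup_x\operatorname{dist}(\phi(x),U_{r-1})\le\epsilon_r2^{-r/2},\qquad 0<\epsilon_r\downarrow0 .$$
Let $\Pi_r$ project onto $U_r\ominus U_{r-1}$. Replace $\phi$ by $\sum_r\epsilon_r^{-1/2}\Pi_r\phi$ and $a$ by $\sum_r\epsilon_r^{1/2}\Pi_ra$. The functions are unchanged, and the map on $a$ is a compact operator. The new features have squared distance at most $\epsilon_r2^{-r}$ from $U_r$, so (W) persists. Finally, rescale.

(b) Take the representation in (a). Choose $\varrho>0$ such that at each point $v$ of the interval, $|G^{(i)}(v)|/i!\le C\varrho^{-i}$ and the Taylor series represents $G$ within distance $\varrho$. Cover $A$ by balls of radius $\varrho/4$ with centers $a_1,\dots,a_N\in A$. Define
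$$\Phi=\bigoplus_{p\le N}\bigoplus_{i\ge0}\frac{G^{(i)}(\langle a_p,\phi\rangle)}{i!}\Big(\frac\varrho2\Big)^i\phi^{\otimes i}.$$
If $|a-a_p|\le\varrho/4$, then $G(\langle a,\phi\rangle)$ is the inner product of the $p$-th part of $\Phi$ with $\bigoplus_i(2(a-a_p)/\varrho)^{\otimes i}$. This vector has norm at most $2$.

We have $\operatorname{dist}(\phi^{\otimes i},U^{\otimes i})\le i\operatorname{dist}(\phi,U)$. Use a subspace $U$ of dimension at most $m^{1/i}$ for $1\le i\le m$, and drop the terms with $i>m$. With $C$ independent of $m$, this gives
$$d_{N(m^2+1)}(\Phi)\le C\sum_{i=1}^mi2^{-i}d_{\lfloor m^{1/i}\rfloor}(\phi)+C2^{-m}.$$
The quantity $\sqrt{\log m}\,d_{\lfloor m^{1/i}\rfloor}(\phi)$ is at most $C\sqrt i$ and tends to zero for each $i$. By dominated convergence, $\Phi$ satisfies (W). ∎

## B Proof of Proposition 1

We need a version of Rudelson's (1999) inequality with correlated weights. The proof uses Gaussian integration by parts, as in Tropp (2018).

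**Lemma B.1.** Let $\chi=\sum_i\xi_ie_i$, with finitely many orthonormal $e_i\in L^2(\nu)$ and independent standard Gaussians $\xi_i$. Let $\varphi$ take values in a Euclidean space, with $|\varphi|^2\le\lambda$, and put $A=\int\chi^2\,\varphi\otimes\varphi\,d\nu$. If $\mathbb EA\preceq I$, then for all integers $p\ge1$,
$$\mathbb E\operatorname{tr}A^p\le(1+2p\lambda)^{p-1}\operatorname{tr}\mathbb EA .$$

*Proof.* Put $B_i=\int e_i\chi\,\varphi\otimes\varphi\,d\nu$. Then $A=\sum_i\xi_iB_i$, $\partial_iA=2B_i$ and $\sum_i\partial_iB_i=\mathbb EA$. Bessel's inequality gives
$$\sum_i|B_ih|^2\le\int\chi^2\langle h,\varphi\rangle^2|\varphi|^2\,d\nu ,$$
so $\sum_iB_i^2\preceq\lambda A$. For $p\ge2$, integration by parts yields
$$\mathbb E\operatorname{tr}A^p=\mathbb E\operatorname{tr}\big[(\mathbb EA)A^{p-1}\big]+2\sum_i\sum_{k=0}^{p-2}\mathbb E\operatorname{tr}\big[B_iA^kB_iA^{p-2-k}\big].$$
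Diagonalize $A$ and apply the weighted arithmetic–geometric mean inequality. Each trace in the double sum is then at most $\operatorname{tr}[B_i^2A^{p-2}]$. Hence $\mathbb E\operatorname{tr}A^p\le(1+2p\lambda)\,\mathbb E\operatorname{tr}A^{p-1}$, and we iterate. ∎

**Lemma B.2.** Fix $j$, and let $r_0$ be the least integer with $2^{r_0}\ge j+1$. There are disjoint sets $\mathcal X_r$ and positive definite quadratic forms $N_r$ on $V_j$, for $r\ge r_0$, with the following properties. Every $h\in V_j$ vanishes outside $\bigcup_r\mathcal X_r$, and
$$\nu(\mathcal X_r)\le e^{C2^r},\qquad\sum_rN_r(h)\le C\|h\|^2,\qquad h(x)^2\le C4^{-j}2^{-r}N_r(h)\quad\text{for }x\in\mathcal X_r .$$

*Proof.* Let $\psi=\bigoplus_{k\ge j}2^{-k}z_k$. Since $\int\psi\otimes\psi\,d\nu=I$, we may identify $h\in V_j$ isometrically with the vector for which $h(x)=\langle h,\psi(x)\rangle$. We have $d_m(\psi)\le2^{-j}d_m(\phi)$ and, by (1), $|\psi|^2\le16\cdot4^{-j}2^{-r_0}$.

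Put $U_{r_0-1}=0$. These bounds allow us to choose nested $U_r$ with $\dim U_r\le2\cdot2^{2^r}$ and
$$\operatorname{dist}(\psi,U_{r-1})^2\le16\cdot4^{-j}2^{-r}\qquad(r\ge r_0).$$
Let $\Pi_r$ project onto $U_r\ominus U_{r-1}$.

If $\psi(x)\ne0$, place $x$ in $\mathcal X_r$ for the least $r\ge r_0$ with $|P_{U_r}\psi(x)|^2>4^{-j-r}$. By Markov's inequality, $\nu(\mathcal X_r)\le4^{j+r}\dim U_r\le e^{C2^r}$. Define
$$N_r(h)=2^{-r}\|h\|^2+\sum_{r'\ge r}2^{-(r'-r)/2}\|\Pi_{r'}h\|^2 .$$
These forms sum to at most $C\|h\|^2$. On $\mathcal X_r$ we have $|P_{U_{r-1}}\psi|^2\le4^{1-j-r}$, so Cauchy–Schwarz gives
$$h(x)^2\le N_r(h)\Big(2^r4^{1-j-r}+16\cdot4^{-j}\sum_{r'\ge r}2^{(r'-r)/2}2^{-r'}\Big)\le C4^{-j}2^{-r}N_r(h).\qquad∎$$

We now prove the proposition. Let $t$ exceed a sufficiently large constant.

*The terms $\zeta_k^\circ$.* The variable $\|\zeta_k^\circ\|^2$ is chi-squared with at most $2^{k+1}$ degrees of freedom. It exceeds $t2^k$ with probability at most $e^{-ct2^k}$.

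*The terms with $l\le j$.* By (1), $\mathbb E\zeta_l(x)^2=4^{-l}|z_l(x)|^2\le v$, where $v=8\cdot4^{-l}/(l+1)$. For each $r$, give $V_j$ the squared norm
$$\bar N_r(h)=v\int_{\mathcal X_r}h^2\,d\nu+4^{-j}N_r(h).$$
For $x\in\mathcal X_r$, let $\varphi(x)$ represent evaluation at $x$ in this norm, and set $\varphi=0$ elsewhere. Lemma B.1 applies with $\chi=\zeta_l$ and $\lambda=C2^{-r}$, and $\operatorname{tr}\mathbb EA\le v\lambda\,\nu(\mathcal X_r)\le e^{C2^r}$.

Take $p=\lceil t2^r\rceil$ and use Markov's inequality. Outside an event of probability $e^{(C-t)2^r}$,
$$\int_{\mathcal X_r}\zeta_l^2h^2\,d\nu\le Ct\,\bar N_r(h)\quad\text{for all }h\in V_j .$$
Summing over $r\ge r_0$ gives $M_j(\zeta_l)^2\le Ct(v+4^{-j})\le Ct\kappa_{l,j}^2$, except with probability $e^{-ct(j+1)}$.

*The terms with $l>j$.* Every $h\in V_0$ satisfies $\sup|h|\le\|h\|$. Therefore
$$4^lM_j(\zeta_l)^2\le4^lM_0(\zeta_l)^2\le t+\int(4^l\zeta_l^2-t)_+\,d\nu .$$
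Apply Lemma B.2 with index $l$. On $\mathcal X_r$, the variance of $2^l\zeta_l(x)$ is at most $C2^{-r}$. The expectation of the last integral is therefore at most $\sum_{r\ge r_0}e^{C2^r-ct2^r}\le e^{-ct(l+1)}$. Except with that probability, $M_j(\zeta_l)^2\le(t+1)4^{-l}$ for all $j<l$.

All the exceptional probabilities sum to at most $e^{-ct}$. Hence $\mathbb P([\zeta]>C\sqrt t)\le e^{-ct}$. ∎

## C Proof of Proposition 2

We may assume that $\eta$ is smaller than a fixed constant, since otherwise the claim is trivial.

### C.1 Consequences of localization

Write $u=u_-+\bar u$, where $\bar u=\sum_ku_k=\langle\theta,z\rangle$. The part $u_-$ comes from the spectrum of $\Sigma$ below $1$, so $\|u_-\|\le2\eta$ and $\sup|u_-|\le2\eta$. Also, $\|u_k\|=2^k|\theta_k|$.

We have $\bar u=\sum_k\langle a_k,\phi_k\rangle$ with $a_k=2^{-k}\Sigma^{1/2}P_{H_k}a$ and $\sum_k|a_k|^2\le16\eta^2$. The definition of $z$ gives
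$$|\theta|^2\le\sum_k|a_k|^2+\sum_k(k+1)|Q_ka_k|^2,\qquad |Q_ka_k|^2=4^{-k}\|u_k^\circ\|^2\le b^22^{-k}.$$
Split the second sum at $k=\lceil6\log_2(1/\eta)\rceil$. Since $b\le1/\eta$, we obtain
$$|\theta|\le C\eta\sqrt{\log(1/\eta)}\le1. \tag{2}$$
It now suffices to bound the Le Cam distance by $C\sup_f(\eta+b|\theta|)$.

Put $w_k=\sum_{l\ge k}|u_l|$, so that $w_0\le|\theta||z|\le1$. For $j\ge k$, we claim
$$M_j(w_k)\le Cb\min\big\{2^{-k}(k+1)^{-1/2}+(j-k+1)2^{-j},\ \ 2^{-j/2}\big\}. \tag{3}$$
The first bound follows by summing $b\kappa_{l,j}$ over $l\ge k$. For the second, every $h\in V_j$ has $\sup|h|\le2^{-j}\|h\|$. Hence $M_j(u_l)\le\min\{2^{l-j},2b2^{-l}\}$, and we sum over $l$.

For $k\le l$, we also have $\|u_ku_l\|\le M_k(u_l)\|u_k\|\le2b\,2^{k-l}|\theta_k|$. Consequently,
$$\int w_0^4\,d\nu\le24\sum_{k_1\le k_2\le k_3\le k_4}\|u_{k_1}u_{k_4}\|\,\|u_{k_2}u_{k_3}\|\le Cb^2\sum_{k_1\le k_2}2^{k_1-k_2}|\theta_{k_1}||\theta_{k_2}|\le Cb^2|\theta|^2. \tag{4}$$

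### C.2 Reduction to exponential families

Let $p(x,y)=q(y,g(x))$. Let $s(x,y)$ be the derivative of $\gamma\mapsto\log q(y,\Gamma^{-1}(\gamma))$ at $\gamma=\Gamma g(x)$. In both models, $|s|\le C$ and $\sum_ys^2p=1$. Taylor's formula gives
$$\big|\sqrt{q(y,f(x))}-\sqrt p\,e^{s\bar u/2}\big|\le C(|u_-|+\bar u^2).$$
By (4), replacing the Poisson intensity by $p\,e^{s\langle\theta,z\rangle}\,d\nu$ costs at most $C(\eta+b|\theta|)$ in total variation.

In the new experiment, the sum $S$ of $s(X,Y)z(X)$ over the points, centered at $\theta=0$, is sufficient. The experiment is thus equivalent to $\mathsf T(S)$, where $S$ has cumulant function
$$\Psi(\vartheta)=\tfrac12\langle\vartheta,\Omega\vartheta\rangle+\int r_x(\langle\vartheta,z\rangle)\,d\nu,\qquad r_x(v)=\sum_yp\,\big(e^{sv}-1-sv-\tfrac12s^2v^2\big).$$
Similarly, dropping $u_-$ shows that $\mathcal G_n$ is within $2\eta$ of $\mathsf T(N(0,\Omega))$. By Lemma A.1, adding an independent $N(0,I)$ vector to either statistic costs at most $\sup_f|\theta|$.

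We join $S+N(0,I)$ to $N(0,I+\Omega)$ in two stages. Each is a path of cumulant functions $\Lambda_t$, $0\le t\le1$:
$$\begin{aligned}
\text{Stage 1:}\quad\Lambda_t(\vartheta)&=(1-t)\Psi(\vartheta)+\tfrac t8\Psi(2\vartheta)+\tfrac12\langle\vartheta,\Xi_t\vartheta\rangle,&\Xi_t&=I+\tfrac t2\Omega,\\
\text{Stage 2:}\quad\Lambda_t(\vartheta)&=\tfrac{1-t}8\Psi(2\vartheta)+\tfrac12\langle\vartheta,\Xi_t\vartheta\rangle,&\Xi_t&=I+\tfrac{1+t}2\Omega .
\end{aligned}$$
Each $\Lambda_t$ is the cumulant function of a sum $Z_t$ of a centered compound Poisson vector and an independent $\xi_t\sim N(0,\Xi_t)$.

The time derivative is $\dot\Lambda(\vartheta)=\int\rho_x(\langle\vartheta,z\rangle)\,d\nu$. Here $\rho_x(v)=r_x(2v)/8-r_x(v)$ in Stage 1, and $\rho_x(v)=-r_x(2v)/8$ in Stage 2. For $|v|\le1$,
$$|\rho_x''(v)|\le C|v|,\qquad|\rho_x^{(i)}(v)|\le C^i\quad(i\ge3),\qquad\text{and in Stage 1, }\ |\rho_x'''(v)|\le C|v|. \tag{5}$$
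The last bound holds because Stage 1 preserves third cumulants.

### C.3 Transport along the path

Gaussian smoothing is used for transport bounds in the central limit theorem by Zhai (2018) and Bonis (2020). Here we need one coupling that remains accurate under every tilt $\theta$. We order the blocks triangularly, as Reiß (2008) does for Gaussian regression.

For $0\le\sigma\le1$, put $z^{k,\sigma}=\sigma z_k+\sum_{l>k}z_l$ and define
$$F(\vartheta)=\sum_k\int_0^1\!\!\int z_k\,\rho_x'(\langle\vartheta,z^{k,\sigma}\rangle)\,d\nu\,d\sigma .$$
The sum telescopes to give $\langle\vartheta,F(\vartheta)\rangle=\dot\Lambda(\vartheta)$. For $i\ge1$, define the tensors
$$T_i(t)=\int_0^1\sum_k\int g_{i,k}\,Y_k^{\otimes i}\,d\nu\,d\sigma,\qquad g_{i,k}=u_k\,\rho_x^{(i+1)}(\langle\theta,z^{k,\sigma}\rangle),\quad Y_k=\Xi_t^{-1/2}z^{k,\sigma}.$$

**Lemma C.1.** In each stage,
$$\Delta(\mathsf T(Z_0),\mathsf T(Z_1))\le\sup_\theta\sum_{i\ge1}\frac1{\sqrt{i!}}\int_0^1|T_i(t)|\,dt .$$

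*Proof.* The function $\rho_x'$ is an affine function plus a finite combination of exponentials, all with bounded coefficients. In the formula for $F$, make the replacements
$$\langle\vartheta,w\rangle\mapsto\langle\Xi_t^{-1}w,\xi_t\rangle,\qquad e^{\langle\vartheta,w\rangle}\mapsto\exp\big(\langle\Xi_t^{-1}w,\xi_t\rangle-\tfrac12\langle w,\Xi_t^{-1}w\rangle\big).$$
Call the resulting random vector $\mathsf v_t$. It does not depend on $\theta$, and $\sup_t\mathbb E|\mathsf v_t|^2<\infty$. A Gaussian integral gives, for all complex $\vartheta$,
$$\mathbb E\big[\mathsf v_te^{\langle\vartheta,Z_t\rangle}\big]=F(\vartheta)e^{\Lambda_t(\vartheta)}. \tag{6}$$

Let $\bar{\mathsf v}_t(Z_t)=\mathbb E[\mathsf v_t\mid Z_t]$. This field is jointly Borel in time and space, being a ratio of Gaussian convolutions. By (6),
$$\frac d{dt}\mathbb Ee^{\langle\vartheta,Z_t\rangle}=\mathbb E\big[\langle\vartheta,\bar{\mathsf v}_t(Z_t)\rangle e^{\langle\vartheta,Z_t\rangle}\big].$$
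Taking $\vartheta$ imaginary and applying Fourier inversion, the laws of $Z_t$ solve the continuity equation with velocity $\bar{\mathsf v}_t$.

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It applies to a weakly continuous curve of probability measures on a Euclidean space that solves the continuity equation, with a Borel velocity square integrable in time and space. It provides a process with these marginals whose paths are absolutely continuous integral curves of the velocity. We may therefore couple the $Z_t$ so that $\dot Z_t=\bar{\mathsf v}_t(Z_t)$.

Differentiate $L_t=\exp(\langle\theta,Z_t\rangle-\Lambda_t(\theta))$ along the paths, and apply conditional Jensen at each fixed $t$. With $\mathbb E_\theta$ denoting the tilted expectation,
$$\mathbb E|L_1-L_0|\le\int_0^1\mathbb E_\theta\big|\langle\theta,\mathsf v_t\rangle-\dot\Lambda(\theta)\big|\,dt\le\int_0^1\big(\operatorname{Var}_\theta\langle\theta,\mathsf v_t\rangle\big)^{1/2}dt .$$
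The second step uses $\mathbb E_\theta\langle\theta,\mathsf v_t\rangle=\dot\Lambda(\theta)$, which follows from (6).

Under the tilt $\vartheta$, we have $\xi_t\sim N(\Xi_t\vartheta,\Xi_t)$, and $\langle\theta,\mathsf v_t\rangle$ has mean $\langle\theta,F(\vartheta)\rangle$. Its Hermite expansion therefore gives
$$\operatorname{Var}_\theta\langle\theta,\mathsf v_t\rangle=\sum_{i\ge1}\frac1{i!}\Big|(\Xi_t^{-1/2})^{\otimes i}\,\nabla_\vartheta^i\langle\theta,F(\vartheta)\rangle\big|_{\vartheta=\theta}\Big|^2=\sum_{i\ge1}\frac{|T_i(t)|^2}{i!}.$$
Lemma A.1 completes the proof. ∎

It remains to prove, in both stages,
$$\int_0^1|T_i(t)|\,dt\le C^ib|\theta|. \tag{7}$$
The estimates below are uniform in $\sigma$, so we fix $\sigma$ and omit its integral. Note that $|\langle\theta,z^{k,\sigma}\rangle|\le w_k\le1$, so (5) applies.

### C.4 The term $i=1$

Let $\beta_{k,j}$ be the norm of the projection of $g_{1,k}$ onto $W_j$. Since $\Xi_t\succeq t\Omega/2$,
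$$|T_1(t)|^2\le\frac2t\sum_j\Big(\sum_{k\le j}\beta_{k,j}\Big)^2\le\frac6t\sum_k\sum_{j\ge k}\omega_{k,j}\beta_{k,j}^2,\qquad\omega_{k,j}=\min\{(j-k+1)^2,\,j+1\}.$$
The second step is Cauchy–Schwarz, with $\sum_{k\le j}1/\omega_{k,j}\le3$.

Let $B_{k,j}^2=\sum_{j'\ge j}\beta_{k,j'}^2$. By (5), $|g_{1,k}|\le C|u_k|w_k$. Testing against $h\in V_j$ gives $B_{k,j}\le C\|u_k\|M_j(w_k)$. By (3),
$$B_{k,j}\le Cb|\theta_k|\min\big\{(k+1)^{-1/2}+(j-k+1)2^{k-j},\ \ 2^{k-j/2}\big\}.$$
Put $j_1=k+\lceil\log_2(k+1)\rceil$. We bound $\sum_j\omega_{k,j}\beta_{k,j}^2$ on three ranges that cover all $j\ge k$.

- For $k\le j<j_1$, the sum is at most $\sum_j(j-k+1)^2B_{k,j}^2\le Cb^2|\theta_k|^2\big(\frac{\log^3(k+2)}{k+1}+\sum_{l\ge1}l^44^{-l}\big)$.
- For $j_1\le j<4k$, it is at most $4kB_{k,j_1}^2\le Cb^2|\theta_k|^2$.
- For $j\ge4k$, it is at most $Cb^2|\theta_k|^2\sum_j(j+1)2^{-j/2}$.

Thus $|T_1(t)|\le Cb|\theta|\,t^{-1/2}$, which gives (7) for $i=1$.

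### C.5 The terms $i\ge2$

If a vector-valued function $Y$ satisfies $\int Y\otimes Y\,d\nu\preceq\lambda I$, then $|\int hY\,d\nu|^2\le\lambda\|h\|^2$ for every scalar $h$. Applying this to each coordinate of $hY^{\otimes(i-1)}$ gives
$$\Big|\int h\,Y^{\otimes i}\,d\nu\Big|\le\sqrt\lambda\,\|h\|\,\sup|Y|^{i-1}. \tag{8}$$

*Stage 1.* We may take $\lambda=2/t$. By (1),
$$|Y_k|^2\le\min\Big\{1,\ \frac8{(k+1)(1+t4^k/2)}\Big\}.$$
For $i=2$, the bounds (5) and (3) give $\|g_{2,k}\|\le C\|u_k\|M_k(w_k)\le Cb|\theta_k|$. Hence
$$\int_0^1|T_2|\,dt\le Cb\sum_k|\theta_k|\int_0^1\frac{dt}{\sqrt{t(1+t4^k/2)}}\le Cb\sum_k(k+1)2^{-k}|\theta_k|\le Cb|\theta|.$$
For $i\ge3$, we have $\|g_{i,k}\|\le C^i2^k|\theta_k|$. Hence
$$\int_0^1|T_i|\,dt\le C^i\sum_k\frac{|\theta_k|}{k+1}\int_0^1\frac{2^k\,dt}{\sqrt t\,(1+t4^k/2)}\le C^i\sum_k\frac{|\theta_k|}{k+1}\le C^i|\theta|.$$

*Stage 2.* Now $\Xi_t\succeq I+\Omega/2$, so we may take $\lambda=2$. Put $T_{i,k}=\int g_{i,k}Y_k^{\otimes i}\,d\nu$. For $l\ge k$, let $P$ project onto $\bigoplus_{j\ge l}E_j$. Then $|PY_k|\le\min\{1,\sqrt2\,2^{-l}\}$, and (8) gives
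$$|P^{\otimes i}T_{i,k}|\le C^i2^{k-l}|\theta_k| .$$
Since $P^{\otimes i}T_{i,l}=T_{i,l}$, it follows that
$$|T_i|^2\le2\sum_{k\le l}|\langle T_{i,k},T_{i,l}\rangle|\le C^{2i}\sum_{k\le l}2^{k-l}|\theta_k||\theta_l|\le C^{2i}|\theta|^2 .$$

This proves (7). Since $\sum_iC^i/\sqrt{i!}<\infty$, Lemma C.1 bounds the cost of each stage by $Cb\sup_f|\theta|$. Together with Section C.2 and (2), this proves the proposition. ∎

## D Proof of Theorem 1

Proposition 1 provides a preliminary estimator only in the Gaussian model. We transfer it to the Poisson model by induction on the sample size. Write $\delta(n)=\Delta(\mathcal P_n,\mathcal G_n)$. We may again assume that $\eta$ is small.

Fix $n$ and the seminorm $[\cdot]$ built for $\nu=n\mu$. In $\mathcal G_{n/3}$, the projection of the observation onto $V_0$ is $\hat\gamma=P_{V_0}\Gamma f+\sqrt3\,\zeta$. By Proposition 1, for $b=C\sqrt{\log(1/\eta)}$,
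$$\mathbb P_f([\hat\gamma-\Gamma f]>b)\le\eta .$$
The same guarantee is available in $\mathcal G_n$. By the definition of $\Delta$, there is a randomized estimator in $\mathcal P_{n/3}$ with the same accuracy and failure probability at most $2\eta+\delta(n/3)$.

We amplify this by the majority rule of Nemirovski and Yudin (1983). Split $\mathcal P_n$ into three independent copies of $\mathcal P_{n/3}$ and compute three estimates. Output one that lies within $2b$ of another, if there is one. If at least two estimates are within $b$ of $\Gamma f$, such a pair exists and the output is within $3b$ of $\Gamma f$. The failure probability is at most $3(2\eta+\delta(n/3))^2$.

Since $V_0$ is finite-dimensional, there is a countable family $(g_i)\subset\mathcal F$ such that $(\Gamma g_i)$ is dense in $\Gamma\mathcal F$ for $[\cdot]$. Put
$$\mathcal F_i=\{f\in\mathcal F:[\Gamma f-\Gamma g_i]\le7b\}.$$
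Given an estimate, select the first $i$ for which $\Gamma g_i$ is within $4b$ of it. If the estimate is within $3b$ of $\Gamma f$, such an index exists and $f\in\mathcal F_i$.

Proposition 2 applies to every $\mathcal F_i$. By Lemma A.2, with $\varepsilon=C\eta\log(1/\eta)$,
$$\delta(2n)\le\varepsilon+3\big(\varepsilon+\delta(n/3)\big)^2\qquad\text{for all }n>0 .$$
For small $\eta$ we have $\varepsilon\le1/27$. Then $\delta(n/3)\le2\varepsilon$ implies $\delta(2n)\le\varepsilon+27\varepsilon^2\le2\varepsilon$.

Finally, both experiments are within $C\sqrt n$ of an uninformative experiment, so $\delta(n)\to0$ as $n\to0$. For any $n$, start the induction at $n/6^k$ with $k$ large. This gives $\delta(n)\le2\varepsilon$. ∎

## E Proof of Theorem 2

By Lemma A.4, we can write $\Gamma f=\langle a_f,\phi\rangle$, with $\phi$ normalized and all $a_f$ in a compact set $A$. Project $A$ onto the orthogonal complement of the null space of $\int\phi\otimes\phi\,d\mu$. This changes the functions only on a null set. The map $a\mapsto\langle a,\phi\rangle\in L^2(\mu)$ is now continuous and injective on $A$, so its inverse is uniformly continuous.

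Fix $\eta\in(0,1/2]$. Choose $\epsilon>0$ such that $\|\Gamma f-\Gamma g\|_{L^2(\mu)}\le\epsilon$ implies $|a_f-a_g|\le\eta$. Take a finite $\epsilon/4$-net $(\Gamma g_i)$ of $\Gamma\mathcal F$, and put
$$\mathcal F_i=\{f\in\mathcal F:\|\Gamma f-\Gamma g_i\|_{L^2(\mu)}\le\epsilon\}.$$
Theorem 1 applies to each $\mathcal F_i$.

Since $\Gamma$ is Lipschitz on $J$, Lemma A.3 gives uniformly consistent estimators of $\Gamma f$ in $\mathcal P_n$ and in $\mathcal G_n$. Selecting the nearest net point yields $f\in\mathcal F_{\hat\imath}$ with probability tending to one, uniformly in $f$. By Lemma A.2,
$$\limsup_{n\to\infty}\Delta(\mathcal P_n,\mathcal G_n)\le C\eta\log(1/\eta).$$
Let $\eta\to0$, and use $\Delta(\mathcal E_n,\mathcal P_n)\to0$ from Lemma A.3. ∎

## F Proof of Theorem 3

By Lemma A.3, it suffices to separate $\mathcal P_n$ from $\mathcal G_n$. As in Brown and Zhang (1998), we compare Bayes risks. Our decision problem is to locate a single spike.

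### F.1 Construction of the spikes

Since (W) fails, $d_{2m}\ge c_0/\sqrt{\log m}$ for some $c_0>0$ and infinitely many $m$. We construct disjoint finite sets $A_1,A_2,\dots\subset\mathcal X$ inductively.

At step $r$, choose such an $m=m_r\ge2$ larger than the number of earlier points. Let $U$ be the span of their features. Consider the volume spanned by the projections of $\phi(x_1),\dots,\phi(x_m)$ onto $U^\perp$. Its supremum is finite, and it is positive because $d_{2m}>0$. Let $A_r$ attain at least half of this supremum.

For $x\in A_r$, let $U_x$ be the span of $U$ and the features of $A_r\setminus\{x\}$. Replacing $x$ by $x'$ multiplies the volume by $\operatorname{dist}(\phi(x'),U_x)/\operatorname{dist}(\phi(x),U_x)$. Hence $\operatorname{dist}(\phi(x),U_x)\ge d_{2m}/2$.

Take a suitable multiple of the component of $\phi(x)$ orthogonal to $U_x$. This gives a function $u_x$ in the unit ball of $K$ with $\sup|u_x|\le1/8$ and
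$$u_x(x)=h:=c_1/\sqrt{\log m},\qquad u_x=0\ \text{ on }(A_1\cup\dots\cup A_r)\setminus\{x\},$$
where $c_1>0$ does not depend on $r$.

Let $v_0=1$ for density estimation and $v_0=1/4$ for classification. Put $\mu=\sum_r\pi_r\,\mathrm{Unif}(A_r)$, with weights chosen as follows. Start from $\pi_2=1/4$. Given $\pi_r$, let $n=n_r$ be the least integer for which $k=n\pi_r/m$ satisfies
$$k\,\big(\Gamma(v_0+h)-\Gamma(v_0)\big)^2\ge2\log m. \tag{9}$$
The left side is then $2\log m+o(1)$. Set $\pi_{r+1}=\min\{\pi_r/2,\,1/(rn_r)\}$, and give the remaining mass to $A_1$.

For $x\in A_r$, define $f_x=v_0+u_x$ in classification and $f_x=1+u_x-\int u_x\,d\mu$ in density estimation. These functions lie in a fixed ball and take values in a fixed admissible interval $J$. Let $\mathcal F$ consist of all of them.

Put $f_x^*=v_0+h\mathbf 1_{\{x\}}$. Uniformly in $x\in A_r$,
$$n\|f_x-f_x^*\|_{L^2(\mu)}^2\le C\Big(n\sum_{r'>r}\pi_{r'}+\frac{kh^2}m\Big)\to0 .$$
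So in both experiments we may replace $f_x$ by $f_x^*$ at total variation cost $o(1)$.

### F.2 Comparison of the two experiments

Draw $x$ uniformly from $A_r$ and try to identify it. Let $\ell_{x'}$ be the log likelihood ratio of $f_{x'}^*$ against the constant function $v_0$, whose law we denote by $\mathbb P_0$.

*The sequence model.* By (9), under $f_x^*$ the variable $\ell_x$ is Gaussian with mean $\log m+o(1)$ and variance $2\log m+o(1)$. Every rule $\hat x$ satisfies
$$\mathbb P_x(\hat x=x)\le\mathbb P_x(\ell_x>\log m-\log\log m)+\frac m{\log m}\,\mathbb P_0(\hat x=x).$$
Averaging over $x$, its success probability is at most $1/2+o(1)$.

*The Poisson model.* Let $\mathcal I=(\Gamma')^2$, which equals $1/v$ or $1/(v(1-v))$. In both cases $\mathcal I'(v_0)<0$. Below, $\mathcal I$ and $\mathcal I'$ without an argument are evaluated at $v_0$.

Under $f_x^*$, the mean of $\ell_x$ is $k\,\mathrm{KL}(h)$, where $\mathrm{KL}(0)=\mathrm{KL}'(0)=0$ and $\mathrm{KL}''(h)=\mathcal I(v_0+h)$. Taylor's formula gives
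$$\mathrm{KL}(h)=\tfrac12\mathcal Ih^2+\tfrac16\mathcal I'h^3+O(h^4),\qquad\tfrac12\big(\Gamma(v_0+h)-\Gamma(v_0)\big)^2=\tfrac12\mathcal Ih^2+\tfrac14\mathcal I'h^3+O(h^4).$$
By (9),
$$\mathbb E_x\ell_x=\log m+(c_2+o(1))\sqrt{2\log m},\qquad c_2=\frac{c_1|\mathcal I'|}{6\sqrt2\,\mathcal I}>0 .$$
The variable $\ell_x$ is an affine function of at most two independent Poisson counts with diverging means. It is therefore asymptotically normal, with variance $(2+o(1))\log m$.

For $x'\ne x$, we have $\mathbb E_xe^{\ell_{x'}}=1$. By Markov's inequality, the probability that any such $\ell_{x'}$ exceeds $\log m+\log\log m$ is at most $1/\log m$. Maximizing the likelihood therefore succeeds with probability at least $\mathbb P(N(0,1)\le c_2)-o(1)$.

The optimal success probabilities in two experiments differ by at most their Le Cam distance. Hence
$$\liminf_{r\to\infty}\Delta(\mathcal E_{n_r},\mathcal G_{n_r})\ge\mathbb P(N(0,1)\le c_2)-\tfrac12>0.\qquad∎$$
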